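# What an infinite sparse network remembers about its hidden variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projective network process has an infinite limit, obtained when every node has been sampled. If node labels are meaningless, only the isomorphism class of this limit, its *shape*, can be observed. We ask what the shape reveals for the hidden variable process of Kartun-Giles, Krioukov, Gleeson, Moreno and Bianconi, in whose limit all degrees are infinite. For hidden variables $\theta$ with finite mean, the answer changes abruptly at $\langle\theta^2\rangle=\langle\theta\rangle/4$. At and below this threshold, all hidden variable distributions produce the same countable list of shapes, each with positive probability. Above it, the shape almost surely determines the distribution, the exact hidden variable of every node, and the arrival times of most nodes up to a bounded factor. For power laws with exponent $1<\gamma\le2$ the information is lost again, because the limit is the Rado graph.

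## 1. Introduction

Two requirements are commonly placed on a statistical network model. Projectivity asks that samples of increasing size fit together, and exchangeability asks that the names of the nodes play no role. A network on infinitely many nodes cannot have both properties and a constant positive average degree [2].

Kartun-Giles, Krioukov, Gleeson, Moreno and Bianconi [1] proposed a compromise. Their process is sparse and projective, and each node carries a hidden variable that controls its propensity to form links. It is not exchangeable, since the connection probabilities also involve the order of arrival.

There is a direct way to make labels irrelevant in such a model: run the process forever and then erase them. Does the result still say anything about the model? With labels, and hidden variables of finite mean, each hidden variable can be read off from the growth of a degree. Without labels there is no clock against which to measure growth, and all degrees are equally infinite.

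Here we answer this question for every hidden variable distribution with finite mean, and for every power law. There are three phases. In the first and the third, the unlabelled limit cannot identify the model. In the second, which contains all power laws with $2<\gamma\le3$, it identifies both the model and each individual hidden variable.

Sec. 2 fixes the terminology and Sec. 3 reviews what is known about related limits. Sec. 4 states the three theorems and proves the two in which information is lost. Sec. 5 proves the reconstruction theorem, and Sec. 6 concludes.

## 2. Statistical terms

### 2.1 Projective limit

A projective process is a sequence of networks $G_t$ on $[t]=\{1,\dots,t\}$, each an induced subgraph of the next. Its *limit* $G$ is their union. The label of a node is its arrival time.

### 2.2 Shape and identifiability

The *shape* of $G$ is its isomorphism class. We say that the shape *determines* a quantity if, after a null set of outcomes has been discarded for each model, isomorphic outcomes always agree on that quantity. A network is *rigid* if its only automorphism is the identity.

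## 3. Limits of related network models

### 3.1 Dubins' graph

In Dubins' graph, nodes $i<j$ are linked independently with probability $c/j$. This is essentially the model of [1] with a constant hidden variable. It is connected exactly when $c>1/4$, by results of Kalikow and Weiss [3] and Shepp [4], extended to other kernels by Durrett and Kesten [5]. Its finite versions have been studied near the threshold by counting paths in logarithmic time [6, 7], and their critical window was recently determined [8].

The number $1/4$ and the path counting come from these works, and Lemma 4 below adapts their connectivity result. To our knowledge, the classification of shapes and the reconstruction theorem are new even for constant hidden variables.

### 3.2 Attachment models and the Rado graph

The Rado graph is the unique countable graph in which, for any disjoint finite sets $U,V$, some node outside them is linked to all of $U$ and none of $V$ [9]. It is the almost sure shape of the exchangeable network $\mathbb G(\infty,1/2)$.

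Kleinberg and Kleinberg [10] asked when the limit of preferential attachment is unique. It is unique for one or two links per node, while for three or more, two runs differ with positive probability. Elwes [11] obtained a Rado-type limit when the number of new links grows linearly. Rigidity of finite attachment graphs is studied in [12], and shapes of infinite geometric graphs in [13]. None of these works treats the recovery of hidden variables from an unlabelled sparse limit.

## 4. The limit of the hidden variable model

### 4.1 The model

Let $\theta_1,\theta_2,\dots$ be independent with law $\rho$ on $(0,\infty)$, and put $S_j=\theta_1+\dots+\theta_j$ and $r_j=\theta_j/S_{j-1}$. Node $j$ sends a Poisson number of links with mean $\theta_j$, each to a node $i<j$ chosen with probability $\theta_i/S_{j-1}$. We ignore multiplicities. Given the hidden variables, links are then independent, with probabilities

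$$p_{ij}=1-e^{-\theta_ir_j},\qquad i<j.$$

Brackets denote expectation, and $\bar\rho(x)=\rho((x,\infty))$. When $\mu=\langle\theta\rangle$ is finite we set

$$m(dx)=\frac{x^2\rho(dx)}{\mu},\qquad m(f)=\int f\,dm,\qquad \nu=m(1)=\frac{\langle\theta^2\rangle}{\langle\theta\rangle}\in(0,\infty].$$

In this case, almost surely,

$$S_j/j\to\mu,\qquad r_j\to0,\qquad \sum_{j\le t}r_j\sim\ln t,\qquad \sum_jr_j^2<\infty. \tag{1}$$

The third relation follows from $1+r_j=S_j/S_{j-1}$, and the fourth from $\sum_j\langle\min(1,\theta^2/j^2)\rangle<\infty$. Thus the degree of $i$ at time $t$ is asymptotic to $\theta_i\ln t$. Any two nodes have finitely many common neighbours, and each has infinitely many neighbours not shared with the other.

Write $s\vee t=\max(s,t)$. We will repeatedly use

$$\frac1{s\vee t}=\frac{R(\ln s,\ln t)}{\sqrt{st}},\qquad R(y,y')=e^{-|y-y'|/2},\qquad\int_{\mathbb R}R(y,y')\,dy'=4. \tag{2}$$

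Networks with ordered link probabilities are compared by using one common uniform variable for each pair of nodes.

### 4.2 The three phases

A *core* is a finite graph, possibly empty, with minimum degree at least two and no component that is a cycle. Given a core $\Gamma$, form the disjoint union of $\Gamma$, infinitely many isolated nodes, and infinitely many cycles of every length $\ell\ge3$. Attach infinitely many new leaves to every node, and repeat this last step forever. Call the resulting countable graph $U(\Gamma)$.

**Theorem 1.** *Let $\mu<\infty$ and $\nu\le1/4$. Almost surely $G\cong U(\Gamma)$ for some core $\Gamma$, and every core occurs with positive probability. In particular, any two such distributions $\rho$ give mutually absolutely continuous laws of the shape.*

**Theorem 2.** *For every $\rho$ with $\mu<\infty$ and $1/4<\nu\le\infty$, there is an event $\Omega_\rho$ of probability one on which $G$ is connected and rigid, and which has the following property. Let $\rho,\rho'$ be two such distributions, let $(G,\theta)\in\Omega_\rho$ and $(G',\theta')\in\Omega_{\rho'}$, and let $\phi:G\to G'$ be an isomorphism. Then:*

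*(a) $\rho'=\rho$, and $\theta'_{\phi(i)}=\theta_i$ for every node $i$.*

*(b) For every $\varepsilon>0$ there is $K=K(\rho,\varepsilon)$ such that, for all large $n$, all but $\varepsilon n$ of the nodes $i\le n$ satisfy $1/K\le\phi(i)/i\le K$.*

Sec. 5.5 shows that $K$ cannot be chosen independently of $\varepsilon$.

**Theorem 3.** *Let $\mu=\infty$, and suppose that $\bar\rho(Kx)\le\bar\rho(x)/2$ for some $K$ and all large $x$. Then $G$ is almost surely isomorphic to the Rado graph.*

For a density proportional to $\theta^{-\gamma}$ on $[\theta_0,\infty)$, the theorems give the following phase diagram.

| Parameters | Shape of the limit | Determines $\rho$? |
|---|---|---|
| $1<\gamma\le2$ | the Rado graph | no |
| $2<\gamma\le3$ | connected and rigid | yes |
| $\gamma>3$, $\theta_0>\frac{\gamma-3}{4(\gamma-2)}$ | connected and rigid | yes |
| $\gamma>3$, $\theta_0\le\frac{\gamma-3}{4(\gamma-2)}$ | some $U(\Gamma)$ | no |

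### 4.3 Paths at and below the threshold

Assume $\nu\le1/4$. At $\nu=1/4$, the usual path estimates lose logarithmic factors, which would require more than a second moment. We compensate with a truncation adapted to $\rho$. Define

$$\eta(x)=\frac{m([x,\infty))}{\nu},\qquad \psi(x)=2+\frac{x^2}{\sqrt{\eta(x)}},\qquad q_b=m(\{x:\psi(x)\le b\}).$$

The function $\psi$ is nondecreasing. Under the probability measure $m/\nu$, the event $\eta\le u$ has probability at most $u$. Hence $\langle\psi(\theta)\rangle\le2+2\mu\nu<\infty$.

Summing over all positive integers $b_1,\dots,b_\ell$, set

$$g(a,b)=\sum_{\ell\ge0}\ \sum_{b_1,\dots,b_\ell}\frac{q_{b_1}\cdots q_{b_\ell}}{(a\vee b_1)(b_1\vee b_2)\cdots(b_\ell\vee b)},\qquad\sigma_a=\sqrt{g(a,a)},$$

where the term $\ell=0$ is $1/(a\vee b)$.

**Lemma 1.** *We have $g(a,b)\le\sigma_a\sigma_b$ and $\sigma_a^2=O(\ln(2a)/a)$. Moreover, for $d=3,4$,*

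$$\sum_a\big\langle(\theta\sigma_a)^d\,\mathbf 1\{\psi(\theta)\le a\}\big\rangle<\infty. \tag{3}$$

*Proof.* The matrix $A=(1/(a\vee b))$ is the covariance of Brownian motion at the times $1/a$. Each matrix $A(qA)^\ell$, with $q$ diagonal, is therefore positive semidefinite. Cauchy–Schwarz gives the first claim, after truncating $q$ to a finite range and passing to the limit.

Fix $x$ with $\eta=\eta(x)>0$ and an integer $a\ge\psi=\psi(x)$. Put $z=\ln(\psi/2)$, and let $Q(y)=(1-\eta)/4$ for $y\le z$ and $Q(y)=1/4$ for $y>z$. If $t\le\psi/2$ then $\lceil t\rceil<\psi$, so only values below $x$ contribute to $q_{\lceil t\rceil}$. Thus $q_{\lceil t\rceil}\le Q(\ln t)$ for all $t>0$.

Bound each term $b$ of a sum by an integral over $(b-1,b]$ and use (2). This shows that $a\sigma_a^2$ is at most the value at $\ln a$ of the function $\sum_\ell(RQ)^\ell R(\cdot,\ln a)$, where $R$ acts as an integral operator. Now let

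$$h(y)=\begin{cases}2\eta^{-1/2}e^{\sqrt\eta\,(y-z)/2},&y\le z,\\ 2\eta^{-1/2}+\min(y,\ln a)-z,&y\ge z.\end{cases}$$

This function is positive and bounded, and it solves $-h''+h/4=Qh+\delta_{\ln a}$. Since $R$ is the Green function of $-d^2/dy^2+1/4$, we get $h=R(\cdot,\ln a)+RQh$. Iterating, $h$ dominates the series above, so

$$\sigma_a^2\le\frac1a\Big(\frac2{\sqrt\eta}+\ln\frac{2a}\psi\Big). \tag{4}$$

One fixed $x$ gives the second claim. Small $a$ are covered by $\sigma_a\le(a'/a)\sigma_{a'}$ for $a\le a'$.

Finally, (4) gives $x^2\sigma_a^2\le(\psi/a)(2+\ln(2a/\psi))$. Hence $\sum_{a\ge\psi(x)}(x\sigma_a)^d\le C\psi(x)$ with an absolute constant $C$. Averaging over $x$ proves (3). ∎

A *bicycle* is a finite connected graph with minimum degree at least two and one more link than nodes. It has either one node of degree four or two nodes of degree three, and all its other nodes have degree two.

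**Lemma 2.** *Almost surely $G$ contains finitely many bicycles and has infinitely many components that are trees.*

*Proof.* Almost surely, for all large $b$, we have $\psi(\theta_b)\le b$ and $S_{b-1}\ge\mu b/(1+b^{-1/3})$. These follow from Borel–Cantelli and the law of the iterated logarithm. Define independent weights by $w_a=M$ for $a\le n_0$ and

$$w_a=\theta_a\sqrt{(1+a^{-1/3})/\mu}\;\mathbf 1\{\psi(\theta_a)\le a\},\qquad a>n_0.$$

Let $\tilde G$ have link probabilities $\min(1,w_aw_b/(a\vee b))$. Taking $n_0$ and then $M$ large, we have $G\subset\tilde G$ with probability as close to one as we wish.

For $b>n_0$ we have $\langle w_b^2\rangle\le q_b+b^{-1/3}$. Let $\tilde g$ be defined like $g$, with these larger weights and with all $b_i>n_0$. Split each term at the places where the summand $b^{-1/3}$ is used. For large $n_0$, Lemma 1 gives

$$\tilde g(a,b)\le\sigma_a\sigma_b\sum_{k\ge0}\Big(\sum_{c>n_0}c^{-1/3}\sigma_c^2\Big)^k\le2\sigma_a\sigma_b. \tag{5}$$

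In a bicycle, mark the nodes of degree at least three and the nodes in $[n_0]$. The bicycle is then a subdivision of one of finitely many multigraphs on its marked nodes. Its nodes are distinct, so their weights are independent.

By (5), the expected number of bicycles of $\tilde G$ with a given multigraph is at most a constant times $\prod_v\sum_a\langle(w_a\sigma_a)^{d_v}\rangle$. Here $d_v$ is the degree of the marked node $v$, and $a$ ranges only over $[n_0]$ when $d_v=2$. This product is finite by (3).

The same count shows that the component of $a>n_0$ meets $[n_0]$ or contains a cycle with probability $O(\sigma_a)$. For example, the expected number of paths from $a$ to a cycle, all outside $[n_0]$, is $O(\sigma_a\sum_b\langle(w_b\sigma_b)^3\rangle)$. Two nodes $a,b>n_0$ are connected outside $[n_0]$ with probability $O(\sigma_a\sigma_b)$.

Since $\sigma_a\to0$, any fixed number of sufficiently late nodes lie in distinct tree components with probability close to one. Both conclusions pass from $\tilde G$ to $G$. ∎

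### 4.4 The shape at and below the threshold

*Proof of Theorem 1.* If a component has at least two cycles, each of its cycles lies in a bicycle. By Lemma 2 there are only finitely many such cycles in $G$. In each of these components take the least connected subgraph containing all its cycles. The union of these subgraphs is a core $\Gamma$.

Choose $x$ with $\bar\rho(x)>0$ and condition on the hidden variables. For large $k$, a positive fraction of the nodes in $(2^k,2^{k+1}]$ have $\theta>x$, and each pair of them is linked with probability at least a constant times $2^{-k}$. They therefore span an $\ell$-cycle with probability bounded below, as in a sparse Erdős–Rényi graph.

These events are independent in $k$. Hence for each $\ell\ge3$ there are infinitely many disjoint $\ell$-cycles, and all but finitely many lie in components with a single cycle. There are also infinitely many tree components, and all degrees are infinite. Thus $G\cong U(\Gamma)$.

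Now fix a core $\Gamma'$. Delete the links of $\Gamma$, and draw $\Gamma'$ on nodes taken from distinct tree components. This finite modification produces $U(\Gamma')$. There are countably many finite modifications, so some fixed one succeeds with positive probability. Since every $p_{ij}$ lies in $(0,1)$, changing a fixed finite set of links preserves positivity of probability. So $U(\Gamma')$ has positive probability. ∎

### 4.5 Percolation on the limit

In this subsection we assume only $\mu<\infty$. Let $f:(0,\infty)\to[0,1]$ be a Borel function supported in a compact interval $J\subset(0,\infty)$. Keep node $i$ with probability $f(\theta_i)$, independently, and let $G^f$ be the induced network.

We use the following case of [14, Theorem 3.1]. Let $\lambda$ be a finite measure on a compact metric space, and let $\kappa$ be a positive continuous symmetric kernel whose operator on $L^2(\lambda)$ has norm greater than one. Take points $x_i$, depending on $n$, with $n^{-1}\sum_i\delta_{x_i}\to\lambda$ weakly. Link them independently with probabilities $\min(1,\kappa(x_i,x_j)/n)$. Then, for some $c=c(\kappa,\lambda)>0$, there is a component with at least $cn$ nodes with probability tending to one.

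**Lemma 3.** *If $m(f)>1/4$, there are an integer $L\ge2$ and $c>0$ with the following property. For almost every choice of the hidden variables and the kept nodes, the restriction of $G^f$ to $(n,Ln]$ has a component of size at least $cn$, with conditional probability tending to one.*

*Proof.* Give each kept node $i$ the position $(i/n,\theta_i)\in[1,L]\times J$. By the strong law, $\lambda=dt\,f(x)\rho(dx)$. For fixed $\delta>0$ and large $n$, the quantities $np_{ij}$ dominate the kernel $(1-\delta)xx'/(\mu(t\vee t'))$. By (2), the Rayleigh quotient of the function $x/\sqrt t$ is

$$\frac{(1-\delta)m(f)}{\ln L}\int_0^{\ln L}\!\!\int_0^{\ln L}R(y,y')\,dy\,dy'.$$

As $L\to\infty$ this tends to $4(1-\delta)m(f)$, which exceeds one for small $\delta$. ∎

Let $\mathcal J$ be the class of networks in which some two nodes are joined by infinitely many internally disjoint paths.

**Lemma 4.** *If $m(f)>1/4$, then almost surely any two nodes of $G$ are joined by infinitely many internally disjoint paths with interior in $G^f$. If $m(f)<1/4$, then almost surely $G^f\notin\mathcal J$.*

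*Proof.* In the first case, condition on the hidden variables and the kept nodes. For large $k$, the window $(L^k,L^{k+1}]$ contains a component of size at least $cL^k$ with probability close to one. Two fixed nodes both link to it with probability bounded below. Different windows are independent, so infinitely many of them supply a path.

In the second case choose $\delta>0$ with $q=(1+\delta)m(f)<1/4$. With probability tending to one as $n_0\to\infty$, all $b>n_0$ satisfy $S_{b-1}\ge\mu b/(1+\delta)$. Replace $S_{b-1}$ by this lower bound to obtain a larger network. Comparison with an integral gives

$$\sum_b\frac{b^{-1/2}}{a\vee b}\le4a^{-1/2}.$$

Hence the expected number of paths between two kept nodes of $[n_0]$, having $\ell$ interior nodes that are all kept and beyond $n_0$, is $O((4q)^\ell)$. This is summable. In an infinite family of internally disjoint paths, all but finitely many have interior beyond $n_0$, so no such family exists. ∎

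In particular, if $\nu>1/4$ then $G$ is connected, and it stays connected after any finite set of nodes is deleted.

### 4.6 Hidden variables with infinite mean

*Proof of Theorem 3.* We first show that $\sum_j\bar\rho(S_j)=\infty$ almost surely, a fact due to Kesten [15]. The function $\mu(s)=\langle\min(\theta,s)\rangle$ is concave and unbounded, with right derivative $\bar\rho(s)$. By concavity, the nonnegative variable

$$Z_j=\ln\mu\big(S_j+\min(\theta_{j+1},S_j)\big)-\ln\mu(S_j)$$

has conditional mean at most $\bar\rho(S_j)$ given the past. On the event $\sum_j\bar\rho(S_j)<\infty$ we would therefore have, almost surely, $\sum_jZ_j<\infty$ and $\theta_{j+1}\le S_j$ for large $j$. Then $\mu(S_j)$ would stay bounded, which is impossible.

The tail assumption now gives $\sum_j[\bar\rho(S_j)-\bar\rho(KS_j)]=\infty$. By the conditional Borel–Cantelli lemma, $1<r_j\le K$ for infinitely many $j$.

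Condition on the hidden variables and fix disjoint finite sets $U,V$. Each sufficiently late such $j$ links to all of $U$ and none of $V$ with probability bounded below, independently of the others. This proves the defining property of the Rado graph. ∎

## 5. Statistical inference from the shape

From now on $\mu<\infty$ and $\nu>1/4$. The event $\Omega_\rho$ will be the intersection of the countably many almost sure events obtained in Secs. 4.1, 4.5 and 5.1–5.4.

### 5.1 Ratios of hidden variables

To compare two nodes we need to count their neighbours in an order that does not use the labels. A *probe* consists of:

- two distinct nodes $u,v$ and a finite set $D$ containing them;
- a finite set $F$ disjoint from $D$;
- a threshold $\tau\in\{1,2\}$.

Set $B_0=F$, and obtain $B_{\ell+1}$ by adding to $B_\ell$ every node outside $D$ with at least $\tau$ neighbours in $B_\ell$. Let $W_\ell$ consist of the nodes of $B_\ell$ that are linked to exactly one of $u,v$. Let $X_\ell$ count those linked to $u$.

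The probe is *good* if each $W_\ell$ is finite and their union is infinite. There are countably many probes, and isomorphisms preserve goodness and the numbers $X_\ell$ and $|W_\ell|$.

Let $\mathcal F_{uv}$ be the $\sigma$-field generated by the hidden variables, the network $G-\{u,v\}$, and the number of links from each other node to $\{u,v\}$.

**Lemma 5.** *Almost surely, every good probe satisfies*

$$\frac{X_\ell}{|W_\ell|}\longrightarrow\frac{\theta_u}{\theta_u+\theta_v}. \tag{6}$$

*For a fixed probe, on the event that it is good, the conditional law of the sequence $(X_\ell)$ given $\mathcal F_{uv}$ has no atoms.*

*Proof.* The sets $W_\ell$ are $\mathcal F_{uv}$-measurable. Given $\mathcal F_{uv}$, their members choose between $u$ and $v$ independently. A node $j>u\vee v$ chooses $u$ with probability

$$\frac{e^{\theta_ur_j}-1}{e^{\theta_ur_j}+e^{\theta_vr_j}-2},$$

which tends to $\theta_u/(\theta_u+\theta_v)$ by (1). Enumerate the nodes in the order in which they enter the sets $W_\ell$, breaking ties by label. The strong law gives (6).

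The increments of $X_\ell$ are conditionally independent. Infinitely many of them are nonempty sums of Bernoulli variables with parameters bounded away from $0$ and $1$. Each such increment takes any given value with probability bounded away from one, so there are no atoms. ∎

**Lemma 6.** *Almost surely, every choice of $u,v,D$ extends to a good probe.*

*Proof.* We distinguish two cases.

*Case 1: $\langle\theta^{3/2}\rangle<\infty$.* Take $\tau=1$ and $F=\{o\}$ for any $o\notin D$. The $B_\ell$ are balls in the connected network $G-D$, so $\bigcup_\ell W_\ell$ is infinite.

For finiteness we use a truncation of the kind familiar from doubly logarithmic distances [16]. Since $\inf_bS_{b-1}/b>0$ almost surely, it suffices to treat the link probabilities $\min(1,C\theta_a\theta_b/(a\vee b))$ for each fixed $C$.

Condition on $\theta_o$. For $a\ne o$ outside $D$, let $P_\ell(a,x)$ be the probability that $a\in B_\ell$ given $\theta_a=x$. Splitting a shortest path to $o$ at its first link gives

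$$P_{\ell+1}(a,x)\le\frac{Cx\theta_o}a+Cx\sum_b\frac{\langle\theta P_\ell(b,\theta)\rangle}{a\vee b}. \tag{7}$$

Suppose $P_\ell(a,x)\le C_\ell\,xa^{-\beta}$ for some $0<\beta\le1$. This holds for $\ell=1$. Since $P_\ell\le\sqrt{P_\ell}$,

$$\langle\theta P_\ell(b,\theta)\rangle\le\sqrt{C_\ell}\,\langle\theta^{3/2}\rangle\,b^{-\beta/2}. \tag{8}$$

By (7), the supposed bound then holds for $\ell+1$ with exponent $\beta/2$. So (8) holds for every $\ell$, with some $\beta>0$.

Given $\theta_u$, the expected number of neighbours of $u$ in $B_\ell\setminus\{o\}$ is at most $C\theta_u\sum_b\langle\theta P_\ell(b,\theta)\rangle/b$, which is finite. The same applies to $v$.

*Case 2: $\langle\theta^{3/2}\rangle=\infty$.* Take $\tau=2$. Any two nodes have finitely many common neighbours, so every $B_\ell$ is finite. We show that a suitable finite seed spreads, as in bootstrap percolation on power-law graphs [17].

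The function $x^2\bar\rho(x)$ is unbounded, so choose $x$ with $x^2\bar\rho(x)\ge1000\mu$. Let $V_k$ be the set of nodes in $(2^k,2^{k+1}]$ with $\theta>x$, and condition on the hidden variables. Then $|V_k|\sim\bar\rho(x)2^k$. For large $k$, each pair in $V_k\times V_{k+1}$ is linked with probability at least $x^2/(5\mu2^k)$.

Declare $F=V_{k_0}$ active, for a large $k_0$. Successively activate the nodes of $V_{k+1}$ that have two active neighbours in $V_k$.

Suppose at least half of $V_k$ is active. For each node of $V_{k+1}$, the number of active neighbours dominates a binomial variable with mean at least $60$. These nodes are thus activated independently, each with probability at least $3/4$. By Hoeffding's inequality, fewer than half are activated with probability at most $e^{-|V_{k+1}|/8}$.

The sum of these bounds over $k\ge k_0$ tends to zero with $k_0$. Hence almost surely some $k_0$ makes at least half of every later $V_k$ active. The active nodes lie in $\bigcup_\ell B_\ell$ and are determined by $G-D$ and the hidden variables. The sum of $r_j$ over them diverges, so infinitely many are linked to exactly one of $u,v$. ∎

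### 5.2 The distribution and the overall scale

*Proof of Theorem 2(a).* Apply (6) to a good probe and to its image under $\phi$. This shows that $\phi$ preserves all ratios of hidden variables. So there is $c>0$ with $\theta'_{\phi(i)}=c\theta_i$ for all $i$.

Percolation fixes this remaining constant. By Lemma 4 and Fubini's theorem, almost every $(G,\theta)$ satisfies

$$\mathbb P(G^f\in\mathcal J\mid G,\theta)=\begin{cases}1,&m(f)>1/4,\\0,&m(f)<1/4,\end{cases} \tag{9}$$

simultaneously for all admissible step functions $f$ with rational values and breakpoints. The left side is monotone in $f$. Approximating from above and below extends (9) to all continuous $f:(0,\infty)\to[0,1]$ of compact support.

Let $m'$ be the measure associated with $\rho'$, and let $m''$ be its image under $x\mapsto x/c$. The map $\phi$ identifies percolation on $G$ using $f$ with percolation on $G'$ using $f(\cdot/c)$. By (9), the numbers $m(f)$ and $m''(f)$ never lie strictly on opposite sides of $1/4$.

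Applying this to $sf$ for $0<s\le1$ shows that $m''(f)=m(f)$ whenever $m(f)>1/4$. Since $\nu>1/4$, there is a continuous compactly supported $f_0$ with $m(f_0)>1/4$ and $\max f_0<1$. Comparing $f_0$ with $f_0+\delta f$ for small $\delta$ gives $m''(f)=m(f)$ for every such $f$. Thus $m''=m$.

Finally, the definition of $m$ gives

$$1=\int x^{-1}m(dx)=\int x^{-1}m''(dx)=c\int x^{-1}m'(dx)=c.$$

Therefore $m'=m$. Since $\rho$ is the normalization of $x^{-2}m(dx)$, also $\rho'=\rho$. ∎

### 5.3 Absence of symmetries

*Proof of rigidity.* Consider two fixed probes. The first has nodes $u,v$. The second has nodes $u',v'\notin\{u,v\}$, and its deleted set contains $u$ and $v$. The sequence $(X_\ell)$ of the second probe depends only on $G-\{u,v\}$. By Lemma 5, with probability zero the first probe is good and the two sequences coincide. We discard these countably many null events.

Suppose an automorphism $\phi$ moves a node $u$. It also moves each of the infinitely many nodes linked to $u$ but not to $\phi(u)$. We can therefore choose $v$ so that $P=\{u,v\}$ is disjoint from $\phi(P)$.

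By Lemma 6 there is a good probe for $u,v$ with $D=P\cup\phi^{-1}(P)$. Its image has nodes $\phi(u),\phi(v)$ and deleted set $\phi(P)\cup P$, and it has the same sequence $(X_\ell)$. This is one of the discarded events. ∎

### 5.4 Arrival times

The idea is that early nodes are tied to a network with more links than nodes, and such a network cannot be placed much later in time.

Fix a rational $\varepsilon\in(0,1)$ and a compact interval $J\subset(0,\infty)$ with $\rho(J)>1-\varepsilon$ and $m(J)>1/4$. Let $H$ be the subgraph induced by the nodes with $\theta\in J$. In the next two lemmas we condition on the hidden variables.

**Lemma 7.** *There is an integer $\Lambda$ such that, for every $k$, almost surely the following holds for all large $n$. The network $H$ contains a forest $T$ on a subset of $(n,\Lambda n]$, all of whose trees have at least $k$ nodes. All but $2\varepsilon n$ nodes of $[n]$ belong to $H$ and have two neighbours in $T$.*

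*Proof.* Take $L,c$ from Lemma 3 with $f=\mathbf 1_J$. Let $Y_s$ be the union of the components of size at least $k$ in the restriction of $H$ to $(L^s,L^{s+1}]$. Then $\langle|Y_s|\rangle\ge(c-o(1))L^s$.

One link changes $|Y_s|$ by at most $2k$, so the Efron–Stein inequality bounds its variance by $O(L^s)$. By Chebyshev and Borel–Cantelli, $|Y_s|\ge cL^s/2$ for all large $s$.

Let $s$ be least with $L^s\ge n$. Let $T$ consist of spanning trees of the components making up $Y_s,\dots,Y_{s+N-1}$. Given these sets, a node of $H$ in $[n]$ has a neighbour in any one of them with probability at least some $c'>0$. These events are independent, and $c'$ depends on neither $k$ nor $N$.

Choose $N$ so that $\mathrm{Bin}(N,c')\ge2$ with probability greater than $1-\varepsilon/2$. Hoeffding's inequality, Borel–Cantelli and $\rho(J)>1-\varepsilon$ prove the claim with $\Lambda=L^{N+1}$. ∎

**Lemma 8.** *For each integer $K_1\ge\Lambda$ there is an integer $K_2>K_1$ such that, almost surely, the following holds for all large $n$. Every set $B\subset(K_2n,\infty)$ with $|B|\le\Lambda n$ has fewer than $|B|+\varepsilon n$ links of $H$ joining it to $B\cup[K_1n]$.*

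*Proof.* For large $n$, the links in question have probabilities at most $C/(a\vee b)$, where $C=2(\max J)^2/\mu$. Put $s=\lceil\varepsilon n\rceil$.

If the claim fails, take a minimal set $B$, of size $v$, together with exactly $v+s$ such links. Say that $e_1$ of them are internal to $B$ and $e_2$ go to $[K_1n]$. Let the $i$th node of $B$ have $d_i$ internal and $d_i'$ external links.

By minimality, $d_i+d_i'\ge2$ for every $i$, and no internal component is a cycle without external links. Thus the numbers $\alpha_i=d_i/2+d_i'-1$ are nonnegative, and each internal component has a node with $\alpha_i\ge1/2$.

Fix a pattern on $v$ numbered nodes, specifying the internal links and the numbers $d_i'$. Bound sums over arrival times by integrals, and substitute $t_i=K_2ne^{y_i}$. By (2), the expected number of copies of the pattern is at most

$$C^{v+s}(K_1n)^{e_2}(K_2n)^{-s}\int_{[0,\infty)^v}\prod_ie^{-\alpha_iy_i}\prod_{ij\text{ internal}}R(y_i,y_j)\,dy.$$

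The integral is at most $4^v$. To see this, keep in each component only a spanning tree rooted at a node with $\alpha_i\ge1/2$, and integrate from the leaves inward.

The number of patterns is at most $(v^{2e_1}/e_1!)\,2^{v+e_2}\le v^{e_1}\exp(v)\,2^{v+e_2}$. Divide by the $v!$ numberings of $B$ and use $e_1+e_2=v+s$. The expected number of configurations with given $v,e_2$ is then at most

$$C_1^{v+s}\Big(\frac{K_1n}v\Big)^{e_2}\Big(\frac v{K_2n}\Big)^s\le C_1^{v+s}\exp(K_1n)\Big(\frac{K_1}{K_2}\Big)^s,$$

where $C_1$ depends only on $C$. The inequality uses $v\le K_1n$, $e_2\le v+s$ and $(K_1n/v)^v\le\exp(K_1n)$.

There are $O(n^2)$ choices of $v,e_2$. For large enough $K_2$ the total is summable in $n$. ∎

*Proof of Theorem 2(b).* By part (a), $\phi$ maps $H$ onto the corresponding subgraph $H'$ of $G'$. Starting from $K_0=\Lambda$, apply Lemma 8 repeatedly to obtain $K_0<K_1<\dots<K_I$, with $I\ge4\Lambda/\varepsilon$. Take $T$ from Lemma 7 with $k\ge\Lambda/\varepsilon$.

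Let $W$ consist of the nodes $i\le n$ of $H$ that have two neighbours in $T$ and satisfy $\phi(i)>K_In$. Form $T^+$ by attaching each node of $W$ to $T$ with two of its links. This graph has at most $\Lambda n$ nodes and $2\Lambda n$ links. Hence some window $(K_hn,K_{h+1}n]$ meets at most $\varepsilon n$ links of $\phi(T^+)$.

Orient each tree of $T$ towards a root, and orient the added links away from $W$. There are at most $\varepsilon n$ roots. Let $B$ be the set of nodes of $\phi(T^+)$ beyond $K_{h+1}n$. It contains $\phi(W)$, so at least $|B|+|W|-\varepsilon n$ oriented links start in $B$.

At most $\varepsilon n$ of these end in the window, and the others end in $B\cup[K_hn]$. Lemma 8 for $H'$ therefore gives $|W|<3\varepsilon n$.

So all but $5\varepsilon n$ nodes $i\le n$ satisfy $\phi(i)\le K_In$. At most $2\varepsilon n$ nodes satisfy $i\le\varepsilon n$ or $\phi(i)\le\varepsilon n$. All remaining nodes have $\varepsilon\le\phi(i)/i\le K_I/\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/7$ completes the proof. ∎

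### 5.5 Permuting the node sequence

The precision in Theorem 2(b) cannot be improved by a better choice of $\Omega_\rho$.

**Proposition 9.** *Let $\mu<\infty$ and let $K\ge2$ be an integer. Every event of probability one contains two outcomes related by an isomorphism $\phi$ such that $\{i:\phi(i)=Ki\}$ has positive upper density.*

*Proof.* Let $j=Ki$, and exchange the places of nodes $i$ and $j$ in the order of arrival, keeping their hidden variables. We bound the resulting change in the Poisson means of the links.

Links from $\{i,j\}$ to $[j]$ have total mean at most $\Delta=(\theta_i+\theta_j)S_j/S_{i-1}$ in either order. The other means change only through the denominators $S_{b-1}$ with $i<b<j$, and by at most $\Delta$ in total. The two networks can therefore be coupled to agree with probability at least $e^{-3\Delta}$.

As $i\to\infty$, $\Delta$ is bounded in probability, and the law of the hidden variables is exchangeable. Hence the law $\mathbb P$ of $(G,\theta)$ and its image $\mathbb P_i$ under the transposition have total variation distance at most $1-c$, for some $c>0$ and all large $i$.

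Apply the transposition with probability $\min(1,d\mathbb P_i/d\mathbb P)$. This Metropolis step preserves $\mathbb P$ and is accepted with probability at least $c$. Perform it successively for all large $i$ not divisible by $K$.

The pairs $\{i,Ki\}$ are disjoint, so the procedure converges to an isomorphic outcome that again has law $\mathbb P$. By the reverse Fatou lemma, the accepted indices have positive upper density with positive probability. Both outcomes lie almost surely in the given event. ∎

## 6. Conclusions

We have determined when the unlabelled limit of the process of [1] identifies the model, for all hidden variable distributions with finite mean and all power laws.

For $\langle\theta^2\rangle\le\langle\theta\rangle/4<\infty$, the shape reduces to one finite graph. Above this threshold, with finite mean, label-free counts of neighbours give the ratios of the hidden variables, and percolation thresholds give their scale and distribution. The choice $\theta_i=k_i/2$, used for real data in [1], has $\nu=\langle k^2\rangle/(2\langle k\rangle)\ge1/2$, so its empirical distribution always lies in this phase. For power laws with infinite mean, the non-exchangeable process has exactly the shape of an exchangeable one, but that shape carries no information about $\rho$.

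We have not classified the shapes for infinite-mean distributions that violate the tail condition of Theorem 3, such as those with slowly varying tails. The reconstruction also uses the whole infinite network, and we give no rate of convergence in (6).

## References

[1] A. P. Kartun-Giles, D. Krioukov, J. P. Gleeson, Y. Moreno and G. Bianconi, *Sparse power-law network model for reliable statistical predictions based on sampled data*, arXiv:1803.00976.

[2] P. Diaconis and S. Janson, *Graph limits and exchangeable random graphs*, Rend. Mat. Appl. 28 (2008).

[3] S. Kalikow and B. Weiss, *When are random graphs connected*, Israel J. Math. 62 (1988).

[4] L. A. Shepp, *Connectedness of certain random graphs*, Israel J. Math. 67 (1989).

[5] R. Durrett and H. Kesten, *The critical parameter for connectedness of some random graphs*, in *A Tribute to Paul Erdős* (1990).

[6] R. Durrett, *Rigorous result for the CHKNS random graph model*, DMTCS Proc. AC (2003).

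[7] B. Bollobás, S. Janson and O. Riordan, *The phase transition in the uniformly grown random graph has infinite order*, Random Struct. Algorithms 26 (2005).

[8] J. Jorritsma, P. Maillard and P. Mörters, *The critical percolation window in growing random graphs*, arXiv:2512.18937.

[9] P. J. Cameron, *The random graph*, in *The Mathematics of Paul Erdős II* (1997).

[10] R. Kleinberg and J. Kleinberg, *Isomorphism and embedding problems for infinite limits of scale-free graphs*, Proc. SODA (2005).

[11] R. Elwes, *Preferential attachment processes approaching the Rado multigraph*, arXiv:1502.05618.

[12] T. Łuczak, A. Magner and W. Szpankowski, *Asymmetry and structural information in preferential attachment graphs*, arXiv:1607.04102.

[13] A. Bonato and J. Janssen, *Infinite random geometric graphs*, Ann. Comb. 15 (2011).

[14] B. Bollobás, S. Janson and O. Riordan, *The phase transition in inhomogeneous random graphs*, Random Struct. Algorithms 31 (2007).

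[15] H. Kesten, *Problem 5716* and its solution, Amer. Math. Monthly 78 (1971).

[16] S. Dereich, C. Mönch and P. Mörters, *Typical distances in ultrasmall random networks*, Adv. Appl. Probab. 44 (2012).

[17] H. Amini and N. Fountoulakis, *Bootstrap percolation in power-law random graphs*, J. Stat. Phys. 155 (2014).
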